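# A SHORT PROOF OF ORACLE CORRECTNESS FOR THE VETTING OF CAUSAL DIAGRAMS

Claude

*Autonomous unpublished manuscript*

This note concerns the main theorem of Oates, Kasza, Simpson and Forbes, Proposition 3 in the corrected supplement to (1). It states that, given a conditional independence oracle, the PC-VET algorithm recovers the vetting equivalence class of the union of the expert's diagram and the true diagram. **For the pseudo-code exactly as printed, this statement is false.** Two lines must be restored to their standard form, and one independence test must be added. For the amended algorithm we prove the theorem with its original hypotheses and conclusion. The proof is elementary and assumes no earlier result, not even the completeness of the orientation rules.

Sec. 1 compares the argument with earlier ones. Sec. 2 fixes notation, Sec. 3 describes the algorithm, and Sec. 4 contains the whole proof. Sec. 5 shows that none of the three amendments can be dropped and treats the algorithm without the added test. A brief discussion follows in Sec. 6, and pseudo-code in Sec. 7.

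## 1. SIMPLICITY CONSIDERATIONS

The sketch in (1) rests on two external results. The first, the analysis of the skeleton search of the PC algorithm (2), is easy. The difficulty lies in the second, Meek's theorem that four local rules find every orientation implied by background knowledge (3, Theorem 4). Meek first treats the case without background knowledge. He then represents a chordal graph by a join tree of its maximal cliques and studies partial orders on that tree. Venkateswaran and Perković (4) found that his Lemma 6 fails as stated. They repaired the join tree argument, in the wider setting of ancestral graphs, and theirs is the closest complete proof known to us.

We replace this machinery by one short induction, Proposition 2, which finds a vertex that can be placed last while avoiding a prescribed clique. No join tree, characterisation of chordal graphs or graph search is needed. Nor is a separate treatment of the case without background knowledge.

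Several ingredients have precedents. The rules and their soundness go back to Verma and Pearl (5). For undirected graphs, Proposition 2 is a form of Dirac's lemma on simplicial vertices (6). Building a DAG by removing potential sinks is the method of Dor and Tarsi (7). The reduction to components connected by undirected edges is known (8-10), and facts like Proposition 1 are standard in that literature. Our treatment of the skeleton is the usual one (2), and the added test is a relative of known rules that infer non-ancestry from conditional dependence (11). What we believe to be new is Proposition 2 in the presence of arrows, the resulting proof of Meek's theorem, and the correction to PC-VET.

## 2. NOTATION AND CAUSAL DIAGRAMS

Graphs are finite. Two vertices are joined by at most one edge, which is either an arrow $i\to j$ or an undirected edge $i-j$. The "skeleton" is obtained by forgetting directions. Parents, children, descendants and directed paths refer to arrows only, whereas $\mathrm{Ne}(v)$ is the set of all vertices adjacent to $v$. A "clique" is a set of pairwise adjacent vertices, and $v$ is "simplicial" if $\mathrm{Ne}(v)$ is a clique. We write $P[B]$ for the subgraph of $P$ induced on $B$, and $P\setminus v$ for the result of deleting $v$.

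A "v-structure" is a triple $i\to k\leftarrow j$ with $i,j$ non-adjacent. An "extension" of $P$ is a directed acyclic graph (DAG) obtained by orienting the undirected edges of $P$ without creating a new v-structure.

An interior vertex of a path in a DAG is a "collider" if both of its edges on the path point into it. A set $S$ "blocks" the path if $S$ contains an interior non-collider, or if some collider lies outside $S$ and has no descendant in $S$. A set $S$ containing neither $i$ nor $j$ "d-separates" them if it blocks every path between them.

The variables are $(X_i)_{i\in V}$. The true DAG $G_{\rm true}$ and the expert's DAG $G_0$ both have vertex set $V$. Cases (C1) and (C2) of (1) together say that

$$H=G_0\cup G_{\rm true}$$

is a DAG, which we assume throughout. An arrow of $H$ is "spurious" if it is not in $G_{\rm true}$, and "overlooked" if it is not in $G_0$.

**Definition.** (Vetting equivalence class). The class $\mathbb G$ generated by $H$ consists of the DAGs that contain $G_0$ and have the same skeleton and v-structures as $H$. The graph $P(\mathbb G)$ has this skeleton, and its arrows are those common to all members of $\mathbb G$.

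## 3. VETTING AND THE ORIENTATION RULES

The algorithm, given in full in Sec. 7, has two stages.

**I.** The PC skeleton search is run, with the expert's edges exempt from deletion. For each deleted edge $i-j$ it records a set $S(i,j)$ such that $X_i\perp X_j\mid X_{S(i,j)}$.

**II.** The expert's arrows are imposed. A "collider step" then visits each ordered triple $(i,k,j)$ in which $i,j$ are non-adjacent and $k\notin S(i,j)$ is a common neighbour. If the triple currently has the form $i-k-j$ or $i\to k-j$, it becomes $i\to k\leftarrow j$, provided that no directed cycle results and that

$$X_i\not\perp X_k\mid X_{S(i,j)}. \tag{T}$$

Finally, for as long as possible, an undirected edge $i-j$ is replaced by $i\to j$ when one of the following is present:

- (R1) $k\to i$, with $k,j$ non-adjacent;
- (R2) $i\to k\to j$;
- (R3) $i-k\to j$ and $i-l\to j$, with $k,l$ distinct and non-adjacent;
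- (R4) $i-k\to l\to j$, with $k,j$ non-adjacent.

This differs from the printed pseudo-code in three places. The printed collider step omits the form $i-k-j$, and the printed (R4) has the chain $i\to l\to j$ in place of $k\to l\to j$. Both appear to be misprints. The third difference, the test (T), is substantive.

## 4. THEORETICAL PROPERTIES

We first study the rules on their own. Call a graph "closed" if it has an extension and none of (R1-4) applies to it. A closed graph has no directed cycle. Its induced subgraphs are closed, since an extension restricts to an extension and a rule that applies in an induced subgraph applies in the whole graph.

**Proposition 1.** (Arrows and undirected edges). In a closed graph:

(a) if $x\to y-w$, then $x\to w$ or $x-w$;

(b) no directed path joins the two ends of an undirected edge.

*Proof:* (a) The vertices $x,w$ are adjacent by (R1), and (R2) excludes $w\to x$.

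(b) Take a shortest counterexample $w\to\cdots\to x\to y$, with $y-w$. Then $x\ne w$. By (a), either $x\to w$, which closes a directed cycle, or $x-w$, which gives a shorter counterexample. ∎

**Proposition 2.** (A removable vertex outside a clique). Let $P$ be closed with no v-structure, and let $K$ be a clique. If some childless vertex lies outside $K$, then some childless simplicial vertex lies outside $K$.

*Proof:* We use induction on the number of vertices. Let $s$ be a sink of an extension of $P$. It is childless in $P$, and it is simplicial because the extension has no v-structure. We are done unless $s\in K$. In that case $K$ is contained in the clique $C=\mathrm{Ne}(s)\cup\{s\}$.

If some childless vertex lies outside $C$, apply the induction hypothesis to $P\setminus s$ and the clique $\mathrm{Ne}(s)$. The resulting vertex lies outside $C$. It is not adjacent to $s$, so it remains childless and simplicial in $P$.

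Otherwise every vertex outside $C$ has a child. Let $t$ be a childless vertex outside $K$. Then $t\in C\setminus\{s\}$, and $t-s$ because both are childless. We claim that $\mathrm{Ne}(t)\subseteq C$, so that $t$ is simplicial.

Suppose that $t$ has a neighbour $q\notin C$. As $t$ is childless and (R1) excludes $q\to t$, we have $q-t$. Follow arrows from $q$ until they first enter $C$:

$$q\to\cdots\to x\to y,\qquad x\notin C,\quad y\in C,$$

where possibly $x=q$. Since $x$ is not adjacent to $s$, we have $y\ne s$, and (R1) excludes $y-s$. Hence $y\to s$.

By Proposition 1(b) there is no directed path from $q$ to $t$. So $y\ne t$, and neither $x$ nor $y$ is a parent of $t$. As $y,t\in C$ and $t$ is childless, $y-t$. Proposition 1(a) now gives $x-t$. But then (R4) applies to $t-s$ through $t-x\to y\to s$, a contradiction. ∎

**Proposition 3.** (Meek's theorem). Suppose that $Q$ has an extension, and let $P$ be obtained by applying (R1-4), in any order, until none applies. Then $P$ and $Q$ have the same extensions, and every undirected edge of $P$ takes both directions among them.

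*Proof:* Suppose that a rule applies to $i-j$ and that some extension contains $j\to i$. Under (R2) this gives a cycle. Under (R1) it gives the new v-structure $k\to i\leftarrow j$. Under (R3) and (R4), acyclicity forces the new v-structures $k\to i\leftarrow l$ and $k\to i\leftarrow j$ respectively. So every extension contains $i\to j$. Since an extension exists, adding this arrow creates no v-structure and leaves the set of extensions unchanged. This proves the first claim and shows that $P$ is closed.

Now let $a-b$ be an edge of $P$. By symmetry it suffices to find an extension containing $a\to b$.

*Closed graphs without v-structures.* We use induction on the number of vertices. Following arrows from $b$ leads to a childless vertex, possibly $b$ itself, which differs from $a$ by Proposition 1(b). Proposition 2 with $K=\{a\}$ gives a childless simplicial vertex $r\ne a$. Take an extension of $P\setminus r$, chosen by induction to contain $a\to b$ if $r\ne b$. Restore $r$, directing all its edges into it. This respects the arrows of $P$ and creates no cycle or v-structure. The result contains $a\to b$, whether or not $r=b$.

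*General closed graphs.* Let $B$ consist of $a$ and all vertices joined to it by paths of undirected edges. Every edge between $B$ and its complement is an arrow. Applying Proposition 1(a) along undirected paths therefore gives:

$$\text{a vertex outside } B \text{ with a child in } B \text{ is a parent of every vertex of } B. \tag{$*$}$$

Next let $x\to y\leftarrow z$ be a v-structure with $y\in B$, and let $y-w$. By Proposition 1(a), each of $x,z$ is joined to $w$ by an arrow into $w$ or by an undirected edge. Rule (R3) excludes two undirected edges, and (R1) excludes exactly one. Hence $x\to w\leftarrow z$. Repeating this along undirected paths shows that $x$ is a parent of every vertex of $B$, so $x\notin B$. Thus $P[B]$ has no v-structure, and by the previous case it has an extension $D_B$ containing $a\to b$.

Take any extension $D$ of $P$ and replace $D[B]$ by $D_B$. To see that the result is acyclic, start from a topological order of $D$ and move all of $B$, in a topological order of $D_B$, to the position of its earliest vertex. The outside children of vertices in $B$ come after this block, and by $(*)$ the outside parents come before it.

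A new v-structure would have its centre and at least one end in $B$. The other end cannot be in $B$, since $D_B$ has no v-structure. It cannot be outside $B$, since the two ends would then be adjacent by $(*)$. So the result is an extension of $P$ containing $a\to b$. ∎

We now turn to the oracle, under the three assumptions of (1):

- (A1) Markov property: each d-separation in $G_{\rm true}$ implies the corresponding conditional independence.
- (A2) Faithfulness: each conditional independence implies the corresponding d-separation in $G_{\rm true}$.
- (A3) If $i\to k$ is spurious and $j\to k$ is overlooked, then $i$ and $j$ are adjacent in $G_0$.

By (A2), variables adjacent in $G_{\rm true}$ are dependent given any set of other variables.

**Proposition 4.** (Oracle correctness). In cases (C1) and (C2), under (A1-3), the oracle algorithm of Sec. 3 returns $P(\mathbb G)$, where $\mathbb G$ is the vetting equivalence class generated by $G_0\cup G_{\rm true}$. The output determines $\mathbb G$ uniquely, as its set of extensions.

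*Proof:* *Stage I returns the skeleton of $H$.* The expert's edges are exempt from deletion, and true edges survive by (A2). Let $i,j$ be non-adjacent in $H$, labelled so that $i$ is not a descendant of $j$ in $G_{\rm true}$. Let $S$ be the set of true parents of $j$, and consider a path from $j$ to $i$ in $G_{\rm true}$. If its first edge points into $j$, it is blocked at its second vertex. Otherwise it has a first collider, which is a descendant of $j$. By acyclicity, neither this collider nor any of its descendants is in $S$, so the path is again blocked. Thus $X_i\perp X_j\mid X_S$ by (A1). While the edge $i-j$ survives, $\mathrm{Ne}(j)$ contains $S\cup\{i\}$. The search therefore deletes it at the latest when testing sets of size $|S|$.

*The collider step draws only v-structures of $H$.* Suppose that all arrows drawn so far belong to $H$, and that a triple $(i,k,j)$ of the required form passes (T). The set $S=S(i,j)$ d-separates $i$ from $j$ in $G_{\rm true}$, by (A2). By (T) and (A1), some path from $i$ to $k$ in $G_{\rm true}$ is not blocked by $S$. This path avoids $j$, since otherwise an initial segment would be an unblocked path from $i$ to $j$. If $k\to j$ were in $G_{\rm true}$, appending it would also give such a path, because $k$ would be a non-collider outside $S$. But the edge $k-j$ is still undirected, so it comes from an overlooked arrow. That arrow must be $j\to k$.

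If the edge $i-k$ is also undirected, the same argument with $i,j$ exchanged, using the one-edge path $j\to k$, shows that $i\to k$ is in $G_{\rm true}$. Otherwise $i\to k$ has already been drawn. In both cases $i\to k\leftarrow j$ is a v-structure of $H$. In particular, the proviso about cycles never intervenes.

*Every v-structure of $H$ is drawn.* Let $i\to k\leftarrow j$ be one. If both arrows belong to $G_0$, they are imposed at the outset. Otherwise one is overlooked, and by (A3) the other is not spurious, so both belong to $G_{\rm true}$. Since $S(i,j)$ blocks this path, $k\notin S(i,j)$. By (A2), both $(i,k,j)$ and $(j,k,i)$ pass (T). Both arrows are therefore present once these triples have been visited.

*Conclusion.* After the collider step, the current graph $Q$ has the skeleton of $H$, and its arrows are exactly those of $G_0$ and those in v-structures of $H$. Its extensions are thus exactly the members of $\mathbb G$, one of which is $H$. By Proposition 3 the output has the same extensions. Its arrows are common to all of them, and its undirected edges take both directions among them. Hence the output is $P(\mathbb G)$. ∎

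## 5. ADDITIONAL RESULTS FOR THE PRINTED ALGORITHM

Each example below satisfies (C2) and (A3), and we take any distribution satisfying (A1-2). Each defeats the printed algorithm, and continues to do so if only the other two amendments are made.

**Example 1.** (The test (T)). Let $V=\{1,2,3\}$. Let $G_0$ have the single arrow $1\to2$, and $G_{\rm true}$ the single arrow $2\to3$. For instance, $X_1,X_2$ may be independent fair bits and $X_3$ a copy of $X_2$ flipped independently with probability $1/4$. Assumption (A3) holds because the two arrows have different heads. Stage I deletes $1-3$ with $S(1,3)=\varnothing$. Without (T), the collider step returns $1\to2\leftarrow3$, reversing the only true arrow, whereas $P(\mathbb G)$ is $1\to2\to3$.

**Example 2.** (The form $i-k-j$). Let $G_0$ have no edges and let $G_{\rm true}$ be $1\to2\leftarrow3$. The printed collider step and all four rules require an existing arrow, so nothing is oriented. However, $P(\mathbb G)=G_{\rm true}$.

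**Example 3.** (Rule (R4)). On four vertices let $G_0$ have the arrows $k\to l\to j$, and let $G_{\rm true}$ have in addition arrows from $i$ to each of $k,l,j$. There is no v-structure, and none of (R1-3) applies after the expert's arrows are imposed. The printed (R4) is a special case of (R2), so $i-j$ stays undirected. Yet every member of $\mathbb G$ contains $i\to j$, by the standard (R4).

The argument of Sec. 4 also identifies exactly when (T) can be omitted.

**Proposition 5.** (Vetting without the added test). Under the hypotheses of Proposition 4, run the algorithm of Sec. 3 without (T). The output is $P(\mathbb G)$ if and only if the collider step draws only arrows of $H$. This is guaranteed if $H$ has no path $i\to k\to j$ with $i\to k$ spurious, $k\to j$ overlooked and $i,j$ non-adjacent. In particular, it holds when either of $G_0$ and $G_{\rm true}$ contains the other.

*Proof:* Arrows are never withdrawn, and all arrows of $P(\mathbb G)$ belong to $H$, so the condition is necessary. If it holds, the collider step draws only v-structures of $H$, and the last two parts of the proof of Proposition 4 apply unchanged.

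Now suppose that $H$ has no path of the stated kind. Consider a triple $(i,k,j)$ about to be oriented, all earlier arrows being in $H$. If $i,k$ are adjacent in $G_{\rm true}$, then (T) holds automatically and the earlier argument applies. Otherwise $i\to k$ is spurious, so the overlooked arrow between $k$ and $j$ must be $j\to k$. In both cases the arrows drawn belong to $H$. ∎

## 6. DISCUSSION

A spurious arrow can mislead the collider step in two ways, because separating sets describe $G_{\rm true}$ while the target is $H$. It can form a v-structure of $H$ that the data do not reveal, which (A3) excludes. It can also suggest a v-structure that $H$ lacks, which (T) prevents. With an oracle, (T) holds automatically unless $i\to k$ was supplied by the expert, so only those triples require an extra query.

Proposition 4 shows that $\mathbb G$ has a member containing $G_{\rm true}$, namely $H$. The further remark in (1) that every member contains $G_{\rm true}$ is not part of the theorem, and it fails in general. If $G_0$ has no edges and $G_{\rm true}$ is $1\to2$, then $\mathbb G$ also contains $2\to1$.

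## 7. AMENDED PC-VET ALGORITHM

Neighbours are taken in the current graph $G$, and each loop over pairs or triples may run in any order.

**Stage I: Skeleton**

1. Set $G$ to the complete undirected graph on $V$, and set $m=0$.
2. While some vertex has more than $m$ neighbours:
   - Visit each ordered pair $(i,j)$ that is adjacent in $G$ but not in $G_0$. If some $S\subseteq\mathrm{Ne}(j)\setminus\{i\}$ of size $m$ satisfies $X_i\perp X_j\mid X_S$, delete $i-j$ and set $S(i,j)=S(j,i)=S$.
   - Increase $m$ by one.

**Stage II: Orientation**

3. Give each edge of $G_0$ its direction in $G_0$.
4. Visit each ordered triple $(i,k,j)$ in which $i,j$ are distinct and non-adjacent and $k\notin S(i,j)$ is a common neighbour. If it has the form $i-k-j$ or $i\to k-j$ and (T) holds, orient it as $i\to k\leftarrow j$, unless this creates a directed cycle.
5. Apply (R1-4) until none applies, and return $G$.

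## REFERENCES

1. Oates CJ, Kasza J, Simpson JA, Forbes AB. Repair of partly misspecified causal diagrams. *Epidemiology.* 2017;28(4):548-52. Supplemental digital content (corrected).
2. Spirtes P, Glymour C, Scheines R. *Causation, Prediction, and Search.* 2nd ed. MIT Press; 2000.
3. Meek C. Causal inference and causal explanation with background knowledge. *Proc. Eleventh Conference on Uncertainty in Artificial Intelligence.* 1995. arXiv:1302.4972.
4. Venkateswaran A, Perković E. Towards complete causal explanation with expert knowledge. arXiv:2407.07338.
5. Verma T, Pearl J. An algorithm for deciding if a set of observed independencies has a causal explanation. *Proc. Eighth Conference on Uncertainty in Artificial Intelligence.* 1992;323-30.
6. Dirac GA. On rigid circuit graphs. *Abh Math Sem Univ Hamburg.* 1961;25:71-6.
7. Dor D, Tarsi M. *A simple algorithm to construct a consistent extension of a partially oriented graph.* Technical Report R-185, Cognitive Systems Laboratory, UCLA; 1992.
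8. Wienöbst M, Bannach M, Liśkiewicz M. Extendability of causal graphical models: algorithms and computational complexity. *Proc. Thirty-Seventh Conference on Uncertainty in Artificial Intelligence.* PMLR. 2021;161:1248-57.
9. Wienöbst M, Luttermann M, Bannach M, Liśkiewicz M. Efficient enumeration of Markov equivalent DAGs. *Proc. Thirty-Seventh AAAI Conference on Artificial Intelligence.* 2023. arXiv:2301.12212.
10. Fang Z, Zhao R, Liu Y, He Y. On the representation of causal background knowledge and its applications in causal inference. arXiv:2207.05067.
11. Claassen T, Heskes T. A logical characterization of constraint-based causal discovery. *Proc. Twenty-Seventh Conference on Uncertainty in Artificial Intelligence.* 2011. arXiv:1202.3711.
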